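# A Sharp Threshold for Approximating the Nearest Solution in Smooth Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study how closely an algorithm can approach the weakly efficient solution nearest to its starting point, for vector optimization problems with $m$ objectives on a real Hilbert space. The ordering cone is closed, convex and pointed with nonempty interior. The normalized weighted sums of the objectives are $\mu$-strongly convex with $L$-Lipschitz gradients, where $0\le\mu<L$. Suppose that the solution set is nonempty and lies at distance $\rho$ from the starting point. Given $\gamma\ge1$ and $\varepsilon\ge0$, we seek a point within distance $\gamma\rho$ of the starting point whose criticality residual is at most $\varepsilon\rho$. The complexity of this task is governed by the number $\Phi=4\gamma\,(L\mu\gamma+(L+\mu)\varepsilon)/(L+\mu)^2$. If $\Phi>1$, a new proximal method succeeds after a number of subproblems that is independent of $m$ and of the dimension. If $\Phi<1$ and the dimension is at least $m$, every randomized method needs exponentially many subproblems in $m$. For $\Phi<1$, the task is also NP-hard on explicitly given problems. In particular, for $\mu>0$, the threshold approximation factor for projecting onto the nonconvex solution set is the Kantorovich constant $(L+\mu)/(2\sqrt{L\mu})$.

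**Keywords** Proximal method · Vector optimization · Optimization over the efficient set · Oracle complexity · Hardness of approximation

**Mathematics Subject Classification** 90C29 · 90C25 · 90C26 · 90C60 · 68Q17

## 1 Introduction

This paper concerns the cost of approximating the nearest solution of a convex vector optimization problem. Let $K\subset\mathbb R^m$ be a closed, convex and pointed cone with nonempty interior. Write $v\preceq v'$ if $v'-v\in K$, and $v\prec v'$ if $v'-v\in\operatorname{int}(K)$. For a $K$-convex map $F$ from a real Hilbert space $\mathscr H$ to $\mathbb R^m$, consider

$$\min{}_K\ F(x)\qquad\text{subject to}\quad x\in\mathscr H.\tag{1}$$

A point $z$ is weakly efficient if no $x$ satisfies $F(x)\prec F(z)$. We denote the set of such points by $X^*$ and assume that it is nonempty. Given a starting point $x^0$, we put $\rho:=\operatorname{dist}(x^0,X^*)$.

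Standard methods for (1) include steepest descent [9,11] and the vector proximal point method [6]. Their complexity has mostly been studied for the task of reaching some approximately critical point, wherever it lies; see [10,23]. The lower bounds in [23] are obtained by embedding scalar problems, so they do not grow with $m$.

In scalar optimization one can also control which solution is reached. The proximal point method converges weakly [21], but not always strongly [12]. Solodov and Svaiter [24] added a projection onto two halfspaces and obtained strong convergence to the solution nearest to $x^0$; see also [3]. Their iterates remain within distance $\rho$ of $x^0$, and the best residual after $N$ steps is $O(\rho/\sqrt N)$.

Iusem, Melo and Serra [15] extended this scheme to (1), and identified the nonconvexity of $X^*$ as the main obstacle. Their method converges strongly to the projection of $x^0$ onto a convex sublevel set $S$, which is generated during the run and is assumed to be nonempty. Accordingly, their estimates involve $\operatorname{dist}(x^0,S)$ in place of $\rho$. This leaves the question of how much of the nearest-point property can be recovered in the vector setting.

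Projecting onto $X^*$ is an instance of optimization over the efficient set, a classical problem of global optimization [5,19,25]. For smooth strongly convex objectives, Roy, So and Ma [22] proved convergence rates to stationary points of this problem. An elementary global bound is also available. If the objectives are $\mu$-strongly convex with $L$-Lipschitz gradients, then every $x$ with $F(x)\preceq F(x^0)$ satisfies $\|x-x^0\|\le(1+\sqrt{L/\mu})\rho$. We know of no earlier result that identifies the best factor attainable at reasonable cost.

To state our results, fix $e\in\operatorname{int}(K)$, let $K^*$ be the positive dual cone of $K$, and define

$$B:=\{w\in K^*\mid\langle w,e\rangle=1\},\qquad F_w:=\langle w,F(\cdot)\rangle,\qquad r(x):=\min_{w\in B}\|\nabla F_w(x)\|.$$

For $0\le\mu<L$, let $\mathcal F_{\mu,L}$ be the class of maps $F$ such that every $F_w$, $w\in B$, is $\mu$-strongly convex with $L$-Lipschitz gradient. For $K=\mathbb R^m_+$ we take $e=(1,\dots,1)$, and the condition says that each $F_i$ has these properties. The residual $r$ is the usual criticality measure and vanishes exactly on $X^*$. For $\gamma\ge1$ and $\varepsilon\ge0$, we call $x$ a *$(\gamma,\varepsilon)$-solution* if

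$$\|x-x^0\|\le\gamma\rho\qquad\text{and}\qquad r(x)\le\varepsilon\rho.\tag{2}$$

Such points always exist. We show that the cost of finding one depends on whether

$$\Phi=\Phi(\gamma,\varepsilon):=\frac{4L\mu}{(L+\mu)^2}\,\gamma^2+\frac{4}{L+\mu}\,\gamma\varepsilon\tag{3}$$

is larger or smaller than one.

- If $\Phi>1$, then $\lceil48/\delta^2\rceil$ proximal subproblems of the type used in [15] suffice, where $\delta=\min\{1,\Phi-1\}$. This number does not depend on $m$, $K$ or $\mathscr H$ (Theorem 4.1).
- If $\Phi<1$ and $\dim\mathscr H\ge m\ge3$, then every randomized method needs at least $\exp((m-2)(1-\Phi)^2/2)-1$ oracle calls, for every cone $K$. This holds even if the oracle solves arbitrary order-preserving scalarized subproblems exactly (Theorem 4.2).
- If $\Phi<1$ and the parameters are fixed rational numbers, then the task is NP-hard. This holds for quadratic objectives with a polyhedral cone, and for piecewise quadratic objectives with $K=\mathbb R^m_+$ (Theorem 4.3).

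For $\mu>0$ and $\varepsilon=0$, the threshold is $\gamma=(L+\mu)/(2\sqrt{L\mu})$. For $\mu=0$, it is $\gamma\varepsilon=L/4$. Thus a method that stays within distance $\gamma\rho$ of $x^0$ needs exponentially many steps to reach any fixed fraction of the residual $L\rho/(4\gamma)$. The boundary case $\Phi=1$ is not decided here. For $\mu>0$, our method also gives a global bound for minimizing a differentiable strongly convex function over $X^*$ (Theorem 4.4).

Section 2 collects notation and two preliminary lemmas. Section 3 presents the method. Section 4 contains the complexity analysis, with the auxiliary constructions in its first subsection and the main results in its second. Section 5 concludes.

## 2 Notation and Preliminary Results

We denote by $P_Q$ the projection onto a nonempty closed convex set $Q$. The function $\frac12\operatorname{dist}(\cdot,Q)^2$ is convex, and its gradient $I-P_Q$ is $1$-Lipschitz [4].

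The set $B$ is compact and convex, has dimension $m-1$, and spans $\mathbb R^m$. We have $v\preceq v'$ if and only if $\langle w,v'-v\rangle\ge0$ for all $w\in B$, and $v\prec v'$ if and only if all these inequalities are strict. Throughout, $F\in\mathcal F_{\mu,L}$. Since $B$ spans $\mathbb R^m$, the map $F$ has a Lipschitz derivative $F'$ and is bounded on bounded sets.

We use the abbreviations

$$\Lambda:=L+\mu,\qquad \zeta:=\frac{L-\mu}{\Lambda},\qquad \nu:=\frac{L\mu}{\Lambda}=\frac{\Lambda}{4}(1-\zeta^2).$$

Then $\nu\le\mu\le2\nu$, and

$$\Phi(\gamma,\varepsilon)=(1-\zeta^2)\gamma^2+\frac{4\gamma\varepsilon}{\Lambda}=\frac{4\gamma(\nu\gamma+\varepsilon)}{\Lambda}.\tag{4}$$

The first lemma is standard.

**Lemma 2.1** *The following statements hold:*

*a) $z\in X^*$ if and only if $z$ minimizes $F_w$ for some $w\in B$, that is, if and only if $r(z)=0$;*

*b) there exists $z\in X^*$ with $\|z-x^0\|=\rho$.*

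*Proof* a) If $z$ minimizes $F_w$, then $F(x)\prec F(z)$ is impossible. Conversely, if $z\in X^*$, then the convex sets $F(\mathscr H)+K$ and $F(z)-\operatorname{int}(K)$ are disjoint. A separating functional can be normalized to a vector $w\in B$, and $z$ minimizes $F_w$.

b) Take minimizers $z^j$ of $F_{w^j}$, with $w^j\in B$ and $\|z^j-x^0\|\to\rho$. Along a subsequence, $z^j$ converges weakly to some $z$, and $w^j\to w\in B$. Since $\{F(z^j)\}$ is bounded, every $x$ satisfies

$$F_w(z)\le\liminf_jF_w(z^j)=\liminf_jF_{w^j}(z^j)\le F_w(x).$$

Hence $z\in X^*$, and $\|z-x^0\|\le\rho$ by weak lower semicontinuity of the norm. □

The next lemma is where the constant in (3) arises. It follows directly from cocoercivity. Estimates of this kind have been used to locate the minimizer of a sum of strongly convex functions [14,26].

**Lemma 2.2** *Let $z$ minimize $F_w$, where $w\in B$, and let $x\in\mathscr H$.*

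*a) If $h:\mathscr H\to\mathbb R$ is differentiable and $1$-strongly convex, then*

$$\langle\nabla F_w(x),\nabla h(x)\rangle\ge\frac\Lambda2\Big(h(x)-h(z)-\frac{\zeta^2}2\|\nabla h(x)\|^2\Big).$$

*b) If $\beta\in(0,1)$ and $y=x^0+\beta(x-x^0)$, then*

$$F_w(x)-F_w(y)\ge\frac{1-\beta^2}{2}\Big(\nu\|x-x^0\|^2-\frac{\Lambda}{4\beta}\|z-x^0\|^2\Big).$$

*Proof* a) The gradient of $F_w-\frac\mu2\|\cdot\|^2$ is $1/(L-\mu)$-cocoercive; see [4, Theorem 18.15]. Since $\nabla F_w(z)=0$, completing the square gives

$$\Big\|\nabla F_w(x)-\frac\Lambda2(x-z)\Big\|\le\frac{\Lambda\zeta}2\|x-z\|.$$

Put $d:=\nabla h(x)$. By this inequality and the strong convexity of $h$,

$$\begin{aligned}\frac2\Lambda\langle\nabla F_w(x),d\rangle&\ge\langle x-z,d\rangle-\zeta\|x-z\|\|d\|\\&\ge h(x)-h(z)+\frac12\|x-z\|^2-\zeta\|x-z\|\|d\|.\end{aligned}$$

The sum of the last two terms is at least $-\zeta^2\|d\|^2/2$.

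b) Assume $x^0=0$. Applying (a) with $h=\frac12\|\cdot\|^2$ at the point $tx$, $t>0$, we obtain

$$\langle\nabla F_w(tx),x\rangle\ge\nu t\|x\|^2-\frac{\Lambda}{4t}\|z\|^2.$$

Now integrate over $t\in[\beta,1]$ and use $\ln(1/\beta)\le(1-\beta^2)/(2\beta)$. □

Finally, we recall the subproblem of [15], here always centered at $x^0$. For a level vector $\xi\in\mathbb R^m$ and $\alpha\ge0$ with $\mu+\alpha>0$, let

$$\theta_\xi(x):=\max_{w\in B}\langle w,F(x)-\xi\rangle+\frac\alpha2\|x-x^0\|^2,\qquad V(\xi):=\min_{x\in\mathscr H}\theta_\xi(x).\tag{5}$$

The function $\theta_\xi$ is continuous and $(\mu+\alpha)$-strongly convex, so it has a unique minimizer.

## 3 A Level-Shifting Proximal Method

We now state the method, show that its subproblems can be solved by first-order steps, and prove its basic estimate.

**Level-Shifting Proximal Method (LSPM)**

**Step 0.** Choose $\alpha\ge0$ with $\mu+\alpha>0$, $\beta\in(0,1)$, $\sigma\ge0$ and an integer $N\ge1$. Set $\xi^1:=F(x^0)$ and $k:=1$;

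**Step 1.** Find $x^k$ such that

$$\theta_{\xi^k}(x^k)\le V(\xi^k)+\frac{\sigma(1-\beta^2)}2\|x^k-x^0\|^2,\qquad r(x^k)\le(\alpha+\sigma)\|x^k-x^0\|;\tag{6}$$

**Step 2.** Set $y^k:=x^0+\beta(x^k-x^0)$;

**Step 3.** Set $\xi^{k+1}:=\xi^k+F(y^k)-F(x^k)$;

**Step 4.** If $k<N$, increase $k$ by one and go to Step 1. Otherwise, output a point $\hat x\in\{x^1,\dots,x^N\}$ nearest to $x^0$.

**End**

We make three comments on LSPM. First, the proximal center is fixed, and only the level vector changes from one subproblem to the next. Second, $y^k$ is an anchoring step as in Halpern's iteration [13], but it is never used as an iterate. It measures what each objective would gain or lose from a move toward $x^0$, and Step 3 adds that amount to the level. Third, in contrast with [15], the levels need not decrease in the order of $K$.

To carry out Step 1 we use the gradient step for minimax problems; see [18, Section 2.3]. Given $\xi$, let $T(u)$ be the minimizer of

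$$M_u(x):=\max_{w\in B}\langle w,F(u)+F'(u)(x-u)-\xi\rangle+\frac L2\|x-u\|^2+\frac\alpha2\|x-x^0\|^2.\tag{7}$$

**Lemma 3.1** *The exact minimizer of $\theta_{\xi^k}$ satisfies (6). If $\sigma>0$, then so does $T^{j+1}(x^0)$, computed with $\xi=\xi^k$, whenever*

$$j\ge2\,\frac{L+\alpha}{\mu+\alpha}\,\ln\frac1\omega,\qquad\omega:=\min\Big\{\frac12,\frac{\sigma(1-\beta^2)}{8L}\Big\}.$$

*Proof* Assume $x^0=0$, and let $\tilde x$ minimize $\theta:=\theta_{\xi^k}$. We have $\theta\le M_u\le\theta+\frac{L-\mu}2\|\cdot-u\|^2$, and $M_u$ is $(L+\alpha)$-strongly convex. Therefore

$$\theta(T(u))-\theta(\tilde x)+\frac{L+\alpha}2\|T(u)-\tilde x\|^2\le\frac{L-\mu}2\|u-\tilde x\|^2.\tag{8}$$

The optimality condition for (7) provides $w\in B$ with $\nabla F_w(u)+L(T(u)-u)+\alpha T(u)=0$. Hence

$$r(T(u))\le\alpha\|T(u)\|+2L\|T(u)-u\|.\tag{9}$$

By (8), $T(\tilde x)=\tilde x$, so (9) proves the first statement.

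For the second statement, let $u:=T^j(0)$ and $x:=T(u)$. By (8), each application of $T$ multiplies the squared distance to $\tilde x$ by at most $1-(\mu+\alpha)/(L+\alpha)$. Thus both $u$ and $x$ lie within $\omega\|\tilde x\|$ of $\tilde x$, and $\|\tilde x\|\le2\|x\|$. Now (8) and (9) give

$$\theta(x)-\theta(\tilde x)\le2L\omega^2\|x\|^2\le L\omega\|x\|^2,\qquad r(x)\le(\alpha+8L\omega)\|x\|.$$

These inequalities imply (6), by the choice of $\omega$. □

The next estimate holds for all weights simultaneously, including the unknown weight of the nearest solution. Its proof is in the spirit of the follow-the-leader arguments of online learning [16].

**Lemma 3.2** *Run LSPM with arbitrary points $y^k\in\mathscr H$ in Step 2, and put $\Delta_k:=\theta_{\xi^k}(x^k)-V(\xi^k)$. If $z$ minimizes $F_w$, where $w\in B$, then*

$$\sum_{k=1}^N\Big[F_w(x^k)-F_w(y^k)+\frac\alpha2\big(\|x^k-x^0\|^2-\|y^k-x^0\|^2\big)-\Delta_k\Big]\le\frac L2\|z-x^0\|^2.$$

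*Proof* Step 3 gives $F(y^k)-\xi^{k+1}=F(x^k)-\xi^k$. Hence

$$V(\xi^{k+1})\le\theta_{\xi^{k+1}}(y^k)=V(\xi^k)+\Delta_k-\frac\alpha2\big(\|x^k-x^0\|^2-\|y^k-x^0\|^2\big).$$

We sum these inequalities and use $V(\xi^1)\le\theta_{\xi^1}(x^0)=0$, which gives an upper bound on $V(\xi^{N+1})$. On the other hand, (5) yields

$$V(\xi^{N+1})\ge F_w(z)-\langle w,\xi^{N+1}\rangle=F_w(z)-F_w(x^0)+\sum_{k=1}^N\big[F_w(x^k)-F_w(y^k)\big].$$

Since $F_w(x^0)-F_w(z)\le\frac L2\|z-x^0\|^2$, comparing the two bounds proves the lemma. □

## 4 Complexity Analysis

We count oracle calls in the following model. A *query* is a function $\chi:\mathscr H\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ such that

$$v\preceq v'\ \Longrightarrow\ \chi(x,v)\le\chi(x,v'),\qquad\forall x\in\mathscr H.$$

The oracle returns the minimizer $\tilde x$ of $\chi(\cdot,F(\cdot))$, together with $F(\tilde x)$ and $F'(\tilde x)$. A method may pose only queries whose minimizer exists and is unique. It knows $K,e,x^0,\mu,L,\gamma$ and $\varepsilon$. Its queries and its output depend measurably on the previous answers and on a random seed. All other computation is free.

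The indicator function of a point gives the usual first-order oracle. The model also contains weighted sums, the constrained subproblems of [6], the subproblems of [15], and (5). We do not require $\chi$ to be convex. With exact subproblems, LSPM makes $2N+1$ queries.

### 4.1 Some Technical Results

This subsection prepares the lower bounds. Fix $\gamma\ge1$ and $\bar\varepsilon>0$ with $\bar\Phi:=\Phi(\gamma,\bar\varepsilon)<1$. Since $\bar\Phi<\gamma^2$, it follows from (4) that

$$\bar\varepsilon<\frac{\Lambda\zeta^2\gamma}{4}<L\zeta\gamma.\tag{10}$$

Hence the numbers

$$a:=\frac{\mu\zeta\gamma+\bar\varepsilon}{\Lambda},\qquad b:=\frac{L\zeta\gamma-\bar\varepsilon}{\Lambda}$$

are positive. They satisfy $a+b=\zeta\gamma$ and $b-a=\zeta^2\gamma-2\bar\varepsilon/\Lambda$. Moreover,

$$La-\mu b=\bar\varepsilon,\qquad(\gamma+a-b)^2+4ab=\gamma^2-2\gamma(b-a)+(a+b)^2=\bar\Phi.\tag{11}$$

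Let $0<\tau\le1-\bar\Phi$ and $c:=\sqrt{ab/(1-\tau)}$. Write $\mathscr H=\mathbb R\times\mathscr Y$ and $x=(s,y)$. For $u\in\mathscr Y$ and a nonempty closed convex set $Q\subset\mathscr H$, define

$$H_u:=\{(s,y)\mid a(s-\gamma)+c\langle u,y\rangle\le\tau c^2\},$$

$$g_Q(x):=\frac\mu2\|x\|^2-(\mu\gamma+\bar\varepsilon)s+\frac{L-\mu}2\operatorname{dist}(x,Q)^2.$$

**Lemma 4.1** *The function $g_Q$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and the following statements hold:*

*a) if $x=(s,y)$, $s\le\gamma$ and the first coordinate of $P_Q(x)$ equals $s$, then $\partial_sg_Q(x)\le-\bar\varepsilon$;*

*b) if $(\gamma,0)\in Q\subset\{s\le\gamma\}$, then $g_Q$ has a minimizer;*

*c) if $\|u\|=1$ and $(\gamma-b,cu)\in Q\subset H_u$, then there exists $z$ with $\|z\|\le1$ and $\nabla g_Q(z)=(0,\Lambda cu)$.*

*Proof* The first assertion and (a) follow from

$$\nabla g_Q(x)=\mu x-(\mu\gamma+\bar\varepsilon,0)+(L-\mu)(x-P_Q(x)).\tag{12}$$

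In (b), the point $(\gamma+\bar\varepsilon/L,0)$ projects to $(\gamma,0)$, and (12) vanishes there.

In (c), the point $\bar x:=(\gamma-b,cu)$ lies on the boundary of $H_u$, because $c^2-ab=\tau c^2$. Since $(a,cu)$ is an outer normal of $H_u$, the point $z:=\bar x+(a,cu)$ satisfies $P_Q(z)=\bar x$. By (11) and (12),

$$\nabla g_Q(z)=(La-\mu b-\bar\varepsilon,\ \Lambda cu)=(0,\Lambda cu),$$

$$\|z\|^2=(\gamma+a-b)^2+\frac{4ab}{1-\tau}\le\frac{\bar\Phi}{1-\tau}\le1.$$

This proves (c). □

In the oracle model, the direction $u$ will be hidden in a random spherical cap. This device is familiar from lower bounds for computing radii of convex bodies [8]. We need the following standard estimate.

**Lemma 4.2** *If $u$ is uniformly distributed on the unit sphere of $\mathbb R^d$, $d\ge2$, and $0<\tau<1$, then $\Pr(u_1\ge\tau)\le\frac12(1-\tau^2)^{(d-1)/2}$.*

*Proof* The density of $u_1$ is proportional to $(1-t^2)^{(d-3)/2}$. Substitute $1-t^2=(1-\tau^2)(1-v^2)$ with $v\in[0,1]$. Then $t\ge v$ and $dt=(1-\tau^2)(v/t)\,dv$, so

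$$\int_\tau^1(1-t^2)^{(d-3)/2}dt\le(1-\tau^2)^{(d-1)/2}\int_0^1(1-v^2)^{(d-3)/2}dv.$$

The last integral is half of the normalizing constant. □

For explicitly given problems, $u$ will be hidden in a polytope. We use the Label Cover problem. An instance consists of a bipartite multigraph with edges $(u_j,v_j)$, $j=1,\dots,J$, and of maps $\pi_j:\{1,\dots,q\}\to\{1,\dots,q\}$. A labeling of the vertices by $1,\dots,q$ satisfies edge $j$ if $\pi_j$ sends the label of $u_j$ to the label of $v_j$.

The PCP theorem [1,2] and the parallel repetition theorem [20] give the following result. *For every $\eta_0>0$ there is $q$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most $\eta_0J$ edges.*

The hardness of norm maximization over polytopes is known; see [7]. We derive the precise form that we need.

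**Lemma 4.3** *Fix a rational $\eta\in(0,1)$. Consider as input a full-dimensional polytope $P$, given by rational inequalities, and a rational matrix $A$. It is NP-hard to distinguish between*

$$\text{(Y)}\quad\max_{p\in P}\|Ap\|=1\qquad\text{and}\qquad\text{(N)}\quad\max_{p\in P}\|Ap\|\le\eta.$$

*Proof* Take a Label Cover instance with $\eta_0=\eta^2/2$. After repeating every edge equally often, we may assume that $J$ is a perfect square. Introduce a variable $p_{v,\ell}$ for each vertex $v$ and label $\ell$, and define $P$ by

$$p_{v,\ell}\ge0,\qquad\sum_\ell p_{v,\ell}\le1,\qquad p_{v_j,\ell}\le\eta_0+\sum_{\ell':\,\pi_j(\ell')=\ell}p_{u_j,\ell'}.$$

Every sufficiently small positive vector is an interior point of $P$. Let $Ap:=J^{-1/2}(p_{v_j,\ell})_{j,\ell}$. Then $\|Ap\|\le1$ on $P$.

If a labeling satisfies all edges, then its indicator vector $p$ belongs to $P$, and $\|Ap\|=1$.

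Suppose now that every labeling satisfies at most $\eta_0J$ edges, and let $p\in P$. Label the vertices independently, so that $v$ receives $\ell$ with probability at least $p_{v,\ell}$. Edge $j$ is then satisfied with probability at least

$$\sum_\ell p_{v_j,\ell}\sum_{\ell':\,\pi_j(\ell')=\ell}p_{u_j,\ell'}\ge\sum_\ell p_{v_j,\ell}^2-\eta_0.$$

Averaging over $j$ gives $\|Ap\|^2\le2\eta_0=\eta^2$. □

### 4.2 Main Complexity Results

We begin with the case $\Phi>1$.

**Theorem 4.1** *Let $F\in\mathcal F_{\mu,L}$ with $X^*\ne\emptyset$, and let $\gamma\ge1$ and $\varepsilon\ge0$ satisfy $\Phi>1$. Put $\delta:=\min\{1,\Phi-1\}$ and run LSPM with*

$$\sigma=\min\Big\{\frac\varepsilon\gamma,\frac{\delta\Lambda}{16\gamma^2}\Big\},\qquad\alpha=\frac\varepsilon\gamma-\sigma,\qquad\beta=\frac4{4+\delta},\qquad N=\Big\lceil\frac{48}{\delta^2}\Big\rceil.$$

*Then the following statements hold:*

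*a) the output $\hat x$ is a $(\gamma,\varepsilon)$-solution;*

*b) if $\varepsilon>0$, the method can be implemented with*

$$O\Big(\frac{\gamma^2}{\delta^2}\ln\frac{2\gamma(1+L/\varepsilon)}{\delta}\Big)$$

*evaluations of $F$ and $F'$, where the implied constant is absolute;*

*c) for fixed rational $\mu,L,\gamma$ and $\varepsilon>0$, this implementation runs in polynomial time on problems in $\mathbb R^n$ for which $x^0$ is rational, $B$ is a polytope given by rational inequalities, and $F,F'$ can be evaluated exactly at rational points in polynomial time.*

*Proof* a) Let $\lambda:=\Lambda/(4\gamma^2)$. By (4), $\nu+\varepsilon/\gamma=\lambda\Phi\ge(1+\delta)\lambda$. Since $\sigma\le\delta\lambda/4$, we obtain

$$\mu+\alpha\ge\nu+\alpha-\sigma\ge\Big(1+\frac\delta2\Big)\lambda>0.\tag{13}$$

In particular, the parameters are admissible in Step 0.

By Lemma 2.1, there are $w\in B$ and a minimizer $z$ of $F_w$ with $\|z-x^0\|=\rho$. We insert Lemma 2.2 (b), the first inequality in (6), and $\|y^k-x^0\|=\beta\|x^k-x^0\|$ into Lemma 3.2. This gives

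$$\frac{1-\beta^2}2\sum_{k=1}^N\Big[(\nu+\alpha-\sigma)\|x^k-x^0\|^2-\frac{\Lambda\rho^2}{4\beta}\Big]\le\frac L2\rho^2.$$

Since $L\le\Lambda$, it follows that

$$(\nu+\alpha-\sigma)\|\hat x-x^0\|^2\le\frac{\Lambda\rho^2}4\Big(\frac1\beta+\frac4{N(1-\beta^2)}\Big).\tag{14}$$

We have $1/\beta=1+\delta/4$ and $1-\beta^2\ge\delta/3$. Thus the right-hand side of (14) is at most $(1+\delta/2)\lambda\gamma^2\rho^2$. Together with (13), this yields $\|\hat x-x^0\|\le\gamma\rho$. The second inequality in (6) then gives $r(\hat x)\le(\varepsilon/\gamma)\|\hat x-x^0\|\le\varepsilon\rho$.

b) Use Lemma 3.1 in Step 1. By (13), $(L+\alpha)/(\mu+\alpha)\le1+L/\lambda\le1+4\gamma^2$. Moreover, $L/\sigma\le\max\{\gamma L/\varepsilon,\,16\gamma^2/\delta\}$ and $1-\beta^2\ge\delta/3$. These bounds give the stated count.

c) By minimax duality in (7),

$$T(u)=\frac{Lu+\alpha x^0-\nabla F_w(u)}{L+\alpha},$$

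where $w$ maximizes a concave quadratic function over $B$. Convex quadratic programs with rational data can be solved exactly in polynomial time [17]. By (b), the number of these programs and of evaluations is bounded by a constant. Hence all intermediate numbers have polynomial size. □

Next we show that no bound independent of $m$ is possible when $\Phi<1$.

**Theorem 4.2** *Let $\dim\mathscr H\ge m\ge3$, and let $\gamma\ge1$ and $\varepsilon\ge0$ satisfy $\Phi<1$. Suppose that, for every $F\in\mathcal F_{\mu,L}$ with $X^*\neq\emptyset$, a randomized method makes at most $N$ queries and returns a $(\gamma,\varepsilon)$-solution with probability at least $1/2$. Then*

$$(N+1)\big[\Phi(2-\Phi)\big]^{(m-2)/2}\ge1.\tag{15}$$

*In particular, $N+1\ge\exp\big((m-2)(1-\Phi)^2/2\big)$.*

*Proof* Assume $x^0=0$. Choose $\bar\varepsilon>\varepsilon$ with $\bar\Phi<1$, and use the notation of Subsection 4.1 with $\tau=1-\bar\Phi$.

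Let $\mathscr Y_0\subset\mathscr Y$ be a subspace of dimension $m-1$, and let $\bar w$ be a relative interior point of $B$. Take a linear map $A:\mathbb R^m\to\mathscr Y_0$ with kernel $\mathbb R\bar w$. Since $\langle\bar w,e\rangle=1$, it maps the affine hull of $B$ bijectively onto $\mathscr Y_0$, and it sends $\bar w$ to $0$. After scaling $A$, we may therefore assume that $A(B)$ contains the closed ball of $\mathscr Y_0$ with center $0$ and radius $\Lambda c$.

Regard $A$ as a map into $\mathscr Y$. For unit vectors $u\in\mathscr Y_0$, define

$$Q_0:=\{(s,y)\mid s\le\gamma,\ \|y\|\le c\},\qquad Q_u:=Q_0\cap H_u,$$

$$F^0(x):=g_{Q_0}(x)\,e-A^*y,\qquad F^u(x):=g_{Q_u}(x)\,e-A^*y.$$

The weighted sums of these maps have the form $g_Q(x)-\langle Aw,y\rangle$. By Lemma 4.1, the maps belong to $\mathcal F_{\mu,L}$. Taking $w=\bar w$ and using Lemma 4.1 (b), we see that they all have weakly efficient points. They have three further properties.

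First, $\rho\le1$ for every $F^u$. Indeed, choose $w\in B$ with $Aw=\Lambda cu$. The point $z$ of Lemma 4.1 (c) then minimizes $F^u_w$.

Second, the residual of $F^0$ is at least $\bar\varepsilon$ at every $x$ with $\|x\|\le\gamma$. Indeed, $P_{Q_0}(s,y)=(\min\{s,\gamma\},\hat y)$, where $\hat y$ is the projection of $y$ onto the ball of radius $c$. Hence Lemma 4.1 (a) gives $\partial_sF^0_w(x)\le-\bar\varepsilon$ for all $w\in B$.

Third, $F^0(x)\preceq F^u(x)$ for all $x$, because $Q_u\subset Q_0$. Moreover, $F^u=F^0$ in a neighborhood of every $x=(s,y)$ with

$$\langle u,\hat y\rangle<\tau c.\tag{16}$$

To see this, note that (16) is an open condition on $x$ and implies $P_{Q_0}(x)\in Q_u$.

Now fix the random seed and run the method on $F^0$. The points returned by the oracle, together with the output, form a set of at most $N+1$ points. Choose $u$ uniformly on the unit sphere of $\mathscr Y_0$. Since $\|\hat y\|\le c$, Lemma 4.2 shows that (16) holds at all these points, except with probability at most

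$$\tfrac12(N+1)(1-\tau^2)^{(m-2)/2}.\tag{17}$$

Suppose that (16) does hold at all of them. If $\tilde x$ answers a query $\chi$ for $F^0$, then every $x\ne\tilde x$ satisfies

$$\chi(x,F^u(x))\ge\chi(x,F^0(x))>\chi(\tilde x,F^0(\tilde x))=\chi(\tilde x,F^u(\tilde x)).$$

Thus the oracle gives the same answer for $F^u$. By induction, the two runs coincide, and their common output $x$ has the same residual for both maps. By the second property, either $\|x\|>\gamma$ or $r(x)>\varepsilon$. By the first, $x$ is not a $(\gamma,\varepsilon)$-solution for $F^u$.

Averaging over the seed and $u$, we conclude that (17) is at least $1/2$. Since $1-\tau^2=\bar\Phi(2-\bar\Phi)$, letting $\bar\varepsilon\downarrow\varepsilon$ proves (15). The last statement follows from $\Phi(2-\Phi)=1-(1-\Phi)^2$. □

**Corollary 4.1** *Let $\dim\mathscr H\ge m\ge3$, $\gamma\ge1$ and $\varepsilon\ge0$. No method with a bounded number of queries returns a $(\gamma,\varepsilon)$-solution, with probability at least $1/2$, for all $K$-convex maps that have a Lipschitz derivative and a weakly efficient point.*

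*Proof* Take $\mu=0$ and let $L\to\infty$ in (15). Then $\Phi=4\gamma\varepsilon/L\to0$. □

This corollary explains the form of the estimates in [15]. Put $\rho_S:=\operatorname{dist}(x^0,S)$, and run the method of that paper with generator set $B$ and a constant proximal parameter $\alpha$. By [15, Lemmas 4.1 and 4.2], one of the first $N$ proximal points lies within $2\rho_S$ of $x^0$ and has residual at most $\alpha\rho_S/\sqrt N$, whatever $L$ is. For $\dim\mathscr H\ge m\ge3$, no method in our model satisfies these estimates with a constant multiple of $\rho$ in place of $\rho_S$.

The next result shows that exponential growth in $m$ is the correct order when $0<\Phi<1$ and $\gamma>1$.

**Proposition 4.1** *Let $m\ge2$, $\gamma>1$ and $\mu+\varepsilon>0$. Put $\alpha:=\varepsilon/\gamma$, $C:=1+L/(\mu+\alpha)$ and $t:=\min\{1,(\gamma-1)/C^2\}$. There is a randomized method that makes at most $2+\lceil t^{1-m}\rceil$ queries and returns a $(\gamma,\varepsilon)$-solution with probability at least $1/2$, for every $F\in\mathcal F_{\mu,L}$ with $X^*\ne\emptyset$.*

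*Proof* Assume $x^0=0$ and query $F'(0)$. If $r(0)=0$, return $0$. Otherwise, let $\bar w$ attain the minimum in $r(0)$. The set

$$W:=\{w\in B\mid\|\nabla F_w(0)\|\le Cr(0)\}$$

is convex and has dimension $m-1$. Let $x(w)$ be the minimizer of $F_w+\frac\alpha2\|\cdot\|^2$. Compute $x(w)$ for $\bar w$ and for $\lceil t^{1-m}\rceil$ independent uniform samples from $W$, and return the point of least norm. Since $r(x(w))\le\alpha\|x(w)\|$, the method succeeds if one of these points has norm at most $\gamma\rho$.

Let $z$ be a nearest solution, and let $w^*\in B$ be such that $z$ minimizes $F_{w^*}$. Then $r(0)\le\|\nabla F_{w^*}(0)\|\le L\rho$. If $w^*\notin W$, then $r(0)<L\rho/C$, and so $\|x(\bar w)\|\le r(0)/(\mu+\alpha)\le\rho$.

Suppose that $w^*\in W$. Comparison with $z$ shows that $x^*:=x(w^*)$ has norm at most $\rho$. For $w=(1-t)w^*+tw'$ with $w'\in W$, strong convexity gives

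$$\|x(w)-x^*\|\le\frac{t\,\|\nabla F_{w'}(x^*)+\alpha x^*\|}{\mu+\alpha}\le\frac{t\,(CL+L+\alpha)\rho}{\mu+\alpha}\le tC^2\rho\le(\gamma-1)\rho.$$

Such weights $w$ fill a fraction $t^{m-1}$ of $W$. All the samples miss them with probability at most $\exp(-1)<1/2$. □

The threshold persists when the algorithm is given a complete description of the problem. Both classes in the next theorem satisfy the input assumptions of Theorem 4.1 (c).

**Theorem 4.3** *Fix rational numbers $0\le\mu<L$, $\gamma\ge1$ and $\varepsilon\ge0$ with $\Phi<1$. Computing a $(\gamma,\varepsilon)$-solution for $F\in\mathcal F_{\mu,L}$ with $X^*\ne\emptyset$ is NP-hard in each of the following classes, where $m$ and the dimension are part of the input:*

*a) $F$ is quadratic, and $B$ is a polytope given by rational inequalities;*

*b) $K=\mathbb R^m_+$, and the objectives are linear perturbations of one piecewise quadratic function whose value and gradient are exactly computable in polynomial time.*

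*Proof* Choose a rational $\bar\varepsilon>\varepsilon$ with $\bar\Phi<1$. Let $P\subset\mathbb R^d$ and $A\in\mathbb Q^{n\times d}$ be an instance from Lemma 4.3, with $\eta$ to be specified. In each class we construct, in polynomial time, a solvable problem on $\mathbb R\times\mathbb R^n$ with $x^0=0$ such that

$$\text{(Y)}\ \Longrightarrow\ \rho\le1,\qquad\qquad\text{(N)}\ \Longrightarrow\ r(x)>\varepsilon\ \text{ whenever }\|x\|\le\gamma.\tag{18}$$

By (18), a $(\gamma,\varepsilon)$-solution $x$ satisfies both $\|x\|\le\gamma$ and $r(x)\le\varepsilon$ exactly in case (Y). These two conditions can be tested by convex quadratic programming, so (18) proves the theorem.

a) Define

$$h_{11}:=2\nu+\frac{\bar\varepsilon}\gamma,\qquad h_{22}:=\Lambda-h_{11},\qquad c_1:=h_{11}\gamma+\bar\varepsilon=2(\nu\gamma+\bar\varepsilon).$$

Since $2\nu\ge\mu$ and $L-2\nu=L\zeta$, inequality (10) gives $\mu<h_{11}<L$. For $h_{12}=\sqrt{(L-h_{11})(h_{11}-\mu)}$, the symmetric matrix $(h_{ij})$ has trace $\Lambda$ and determinant $L\mu$, so its eigenvalues are $\mu$ and $L$. Furthermore,

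$$\frac{c_1^2}{h_{11}^2+h_{12}^2}=\frac{4(\nu\gamma+\bar\varepsilon)^2}{\Lambda(\nu+\bar\varepsilon/\gamma)}=\bar\Phi<1.$$

Replace $h_{12}$ by a slightly smaller positive rational number. The last quotient remains below one, and the eigenvalues move into the open interval $(\mu,L)$. Put

$$(z_1,z_2):=\frac{c_1\,(h_{11},h_{12})}{h_{11}^2+h_{12}^2},\qquad c_2:=h_{12}z_1+h_{22}z_2.$$

Let $m=d+1$, $e=(1,0,\dots,0)$ and $B=\{1\}\times P$, and let $K$ be the dual of the cone generated by $B$. Since $P$ is bounded and full-dimensional, $K$ is pointed and $e\in\operatorname{int}(K)$. Define

$$F(s,y):=\Big(\frac{h_{11}}2s^2+\frac{h_{22}}2\|y\|^2-c_1s,\ \ (h_{12}s-c_2)A^{\top}y\Big).$$

For $w=(1,p)\in B$, the Hessian of $F_w$ is the quadratic form

$$h_{11}s^2+2h_{12}s\langle Ap,y\rangle+h_{22}\|y\|^2.$$

Since $\|Ap\|\le1$, this form lies between $h_{11}s^2-2h_{12}|s|\|y\|+h_{22}\|y\|^2$ and $h_{11}s^2+2h_{12}|s|\|y\|+h_{22}\|y\|^2$. Its eigenvalues therefore lie in $(\mu,L)$. Hence $F\in\mathcal F_{\mu,L}$ and $X^*\ne\emptyset$.

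In case (Y), take $p\in P$ with $\|Ap\|=1$. The gradient of $F_{(1,p)}$ vanishes at $(z_1,z_2Ap)$, and this point has norm less than one. In case (N), every $w\in B$ and every $x$ with $\|x\|\le\gamma$ satisfy

$$\partial_sF_w(x)=h_{11}s+h_{12}\langle Ap,y\rangle-c_1\le h_{12}\eta\gamma-\bar\varepsilon.$$

Choosing $\eta<(\bar\varepsilon-\varepsilon)/(h_{12}\gamma)$ gives (18).

b) Use the notation of Subsection 4.1. Choose a rational $c>0$ with $ab<c^2\le ab/\bar\Phi$, so that $\tau:=1-ab/c^2$ is rational and lies in $(0,1-\bar\Phi]$. Define

$$Q:=\{s\le\gamma\}\cap\bigcap_{p\in P}H_{Ap}.$$

Write $P=\{p\mid Dp\le f\}$. By linear programming duality, $(s,y)\in Q$ if and only if $s\le\gamma$ and there is a vector $v\ge0$ with

$$D^\top v=A^\top y,\qquad a(s-\gamma)+c\langle f,v\rangle\le\tau c^2.$$

Thus $Q$ is a polyhedron, and $P_Q(x)$ is obtained from a convex quadratic program of polynomial size. Consequently, $g_Q$ is piecewise quadratic, and its value and gradient are computable in polynomial time.

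Take the $m=2n$ objectives $g_Q(x)\pm n\Lambda c\,y_i$, $i=1,\dots,n$. Their convex combinations are the functions $g_Q(x)-\langle v',y\rangle$ with $\|v'\|_1\le n\Lambda c$. Taking $v'=0$ and using Lemma 4.1 (b), we get $X^*\ne\emptyset$.

In case (Y), choose a unit vector $u\in A(P)$. Since $\|Ap\|\le1$ on $P$, we have $(\gamma-b,cu)\in Q\subset H_u$. Lemma 4.1 (c), with $v'=\Lambda cu$, gives $\rho\le1$.

Finally, choose $\eta\le\tau c/\gamma$. In case (N), every $x$ with $\|x\|\le\gamma$ then belongs to $Q$, and Lemma 4.1 (a) gives $r(x)\ge\bar\varepsilon$. This proves (18). □

Our last result replaces the distance to $x^0$ by a general strongly convex criterion, normalized to have modulus one.

**Theorem 4.4** *Let $F\in\mathcal F_{\mu,L}$ with $\mu>0$, let $h:\mathscr H\to\mathbb R$ be differentiable and $1$-strongly convex, and let $t>0$. Run LSPM with $\alpha=\sigma=0$, and with $y^k:=x^k-t\nabla h(x^k)$ in Step 2. Then $x^1,\dots,x^N\in X^*$, and*

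$$\min_{1\le k\le N}\Big\{h(x^k)-\Big(\frac{\zeta^2}2+t\Big)\|\nabla h(x^k)\|^2\Big\}\le h(z)+\frac{\|z-x^0\|^2}{tN},\qquad\forall z\in X^*.$$

*Proof* By (6), $r(x^k)=0$, so $x^k\in X^*$. Let $z$ minimize $F_w$, and put $d^k:=\nabla h(x^k)$. The Lipschitz continuity of $\nabla F_w$, Lemma 2.2 (a) and $L\le\Lambda$ give

$$\begin{aligned}F_w(x^k)-F_w(y^k)&\ge t\langle\nabla F_w(x^k),d^k\rangle-\frac{Lt^2}2\|d^k\|^2\\&\ge\frac{t\Lambda}2\Big[h(x^k)-h(z)-\Big(\frac{\zeta^2}2+t\Big)\|d^k\|^2\Big].\end{aligned}$$

By Lemma 3.2, the sum of the left-hand sides is at most $\frac\Lambda2\|z-x^0\|^2$. Dividing by $tN\Lambda/2$ completes the proof. □

**Remark 4.1** The coefficient $\zeta^2$ in Theorem 4.4 cannot be lowered at subexponential cost. Take $h=\frac12\|\cdot-x^0\|^2$ and $0\le\zeta_0<\zeta$. A point $x\in X^*$ with

$$h(x)-\frac{\zeta_0^2}2\|\nabla h(x)\|^2\le(1+\eta)\min_{X^*}h$$

is a $(\gamma,0)$-solution with $\gamma^2=(1+\eta)/(1-\zeta_0^2)$. For small $\eta>0$ we have $\Phi(\gamma,0)<1$, and Theorem 4.2 applies.

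## 5 Conclusion

For smooth convex vector problems, the cost of approximating the nearest weakly efficient solution changes abruptly at $\Phi=1$. Above this value, shifting the level vector in a proximal subproblem solves the task with a number of steps that does not depend on the number of objectives. Below it, exponentially many subproblems are necessary in dimension at least $m$, and the task is NP-hard. This measures how much of the nearest-point property of the Solodov–Svaiter method is lost to the nonconvexity of the solution set.

Three questions remain open here: the complexity at $\Phi=1$, the best dependence on $\Phi-1$ in Theorem 4.1, and the complexity below the threshold when the objectives are quadratic and $K=\mathbb R^m_+$ at the same time.
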